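\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\risk}{\mathcal E}
\newcommand{\M}{\mathfrak M}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The exact minimax risk of linear regression\\ with bounded random design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We identify the hardest covariate distribution for linear prediction, among all distributions supported in a ball of any dimension, when the covariance matrix is known or enough unlabeled data are available.
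  It is the coupon collector's distribution.
  Without noise, the minimax risk for covariates of norm at most $R$ and parameters of norm at most $B$ equals $B^2R^2 n^n/(n+1)^{n+1}$, for every sample size $n$.
  With noise, and under source conditions, it is given by a scalar binomial formula, which is exact for linear estimators and asymptotically exact for all estimators.
  The optimal estimator averages a sequence of damped stochastic Newton steps over the orderings of the sample.
  In the noiseless case, no tuning of ridge regression attains its risk, and minimum-norm interpolation loses a factor $\log n$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ in $\R^d\times\R$ such that $\E[Y|X]=\langle\theta^*,X\rangle$, and let $\Sigma=\E[XX^\top]$.
The quality of an estimator $\wh\theta$ is its \emph{excess risk}
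\begin{equation*}
  \risk(\wh\theta)=\langle\Sigma(\wh\theta-\theta^*),\wh\theta-\theta^*\rangle\,.
\end{equation*}
In the theory of kernel methods, one leaves $d$ unrestricted and assumes three bounds: $\|X\|\leq R$, a noise level at most $\sigma$, and a source condition $\|\Sigma^{(1-r)/2}\theta^*\|\leq B$.
The basic case $r=1$ reads $\|\theta^*\|\leq B$.

What separates this problem from its fixed-design version is that the matrices $X_iX_i^\top$ are random and do not commute.
The usual remedy is Rudelson's inequality~\cite{rudelson}, which carries a logarithm.
That logarithm is forced by the \emph{coupon collector's design}, in which $X$ takes orthogonal values with equal probabilities.
Mourtada and Rosasco~\cite{mr} showed that the logarithm is absent from the expected risk of ridge regression, where the random design costs at most a factor $(1+R^2/(\lambda n))^2$ in their bound.
This raises the question of what a random design costs when no slack is left in either the estimator or its analysis.
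In particular, can a non-commuting design be harder than all commuting ones?

We show that it cannot, when the estimator has access to $\Sigma$.
Let $N_u$ be binomial with parameters $(n,u)$, and define
\begin{equation}
  \label{eq:value}
  M_n=\max_{0<u\leq1}\Phi(u)\,,\qquad
  \Phi(u)=\E\bigg[\Big(\frac{1}{B^2R^{2r}u^r}+\frac{N_u}{\sigma^2}\Big)^{-1}\bigg]\,,
\end{equation}
with $\Phi(u)=B^2R^{2r}u^r(1-u)^n$ if $\sigma=0$.
The quantity $\Phi(u)$ is a Bayes risk for coupons of probability $u$.
Theorem~\ref{thm:main} provides an explicit estimator whose expected excess risk is at most $M_n$ under \emph{every} bounded design, along with matching lower bounds.
Thus a minimax problem over all dimensions, covariance matrices and distributions reduces, at finite $n$, to a maximization in one variable.

As in~\cite{mr}, no matrix concentration is used.
The estimator is built so that its error is a sum of orthogonal terms.
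Each term is bounded by an inequality that becomes an equality for the coupon collector, and what remains is a scalar saddle-point problem.

\paragraph*{Notation.}
We write $\mleq$ for the positive semi-definite order, and $\|v\|_A^2=\langle Av,v\rangle$.
Functions of $\Sigma$ act on its eigenvalues.
We set $x_+=\max(x,0)$ and $b_{n,m}(u)=\binom nm u^m(1-u)^{n-m}$.
When $\mu=N=0$, we read $\mu/(\mu+N)$ as $1$, and other fractions with a power of $\mu+N$ as denominator as $0$.

\section{Minimax analysis under bounded design}
\label{sec:analysis}

\paragraph*{Assumptions.}
Fix $R,B,r>0$ and $\sigma\geq0$.
Restricting to the range of $\Sigma$, we may suppose that $\Sigma$ is invertible.

\begin{assumption}
  \label{ass:design}
  Almost surely, $\|X\|\leq R$.
\end{assumption}

\begin{assumption}
  \label{ass:model}
  One has $Y=\langle\theta^*,X\rangle+\eps$, where $\E[\eps|X]=0$, $\E[\eps^2]\leq\sigma^2$ and $\|\Sigma^{(1-r)/2}\theta^*\|\leq B$.
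\end{assumption}

This is the setting of~\cite{mr}, except that the noise variance is only bounded on average over $X$.
For a design $P_X$, let
\begin{equation*}
  \M(P_X)=\inf_{\wh\theta}\ \sup_{P_{Y|X}}\ \E[\risk(\wh\theta)]\,,
\end{equation*}
where the supremum is over conditional laws satisfying Assumption~\ref{ass:model}, and $\wh\theta$ may depend on $P_X$.
Let $\M^{\rm lin}(P_X)$ be the same quantity for \emph{linear} estimators $\wh\theta=\sum_i w_i(X_1,\dots,X_n)Y_i$.
This class contains ridge regression, all spectral methods and stochastic gradient descent.

The last assumption concerns the noise-to-signal ratio $\tau=\sigma^2/(B^2R^{2r})$.

\begin{assumption}
  \label{ass:range}
  One of the following holds:
  \begin{itemize}
  \item[(a)] $r\leq1$ and $\sigma=0$;
  \item[(b)] $r\leq1$ and $n\geq6+14\tau$;
  \item[(c)] $r>1$ and $C_rn^{-r}\leq\tau\leq n/C_r$, for a large enough constant $C_r$ depending only on $r$.
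  \end{itemize}
\end{assumption}

For any fixed positive $R,B,r,\sigma$, this holds for all large $n$.
Replacing $(X,\theta^*,B)$ by $(X/R,R\theta^*,BR^r)$, \emph{we take $R=1$ in all constructions and proofs}.
The eigenvalues of $\Sigma$ then lie in $(0,1]$.

\paragraph*{The estimator.}
Take filters $F_0,\dots,F_{n-1}:(0,1]\to[0,1]$, and set $F_n=0$.
Given an ordering $(i_0,\dots,i_{n-1})$ of the sample, start from $\theta_n=0$ and compute, for $m=n-1,\dots,0$,
\begin{equation}
  \label{eq:recursion}
  \theta_m=F_m(\Sigma)\Big[\theta_{m+1}+\big(Y_{i_m}-\langle\theta_{m+1},X_{i_m}\rangle\big)\Sigma^{-1}X_{i_m}\Big]\,.
\end{equation}
This is a Newton step based on one observation, followed by shrinkage.
The estimator $\wh\theta$ is the average of $\theta_0$ over the $n!$ orderings.
It is a linear estimator.

\paragraph*{Risk analysis.}
All the matrix arguments are contained in the following lemma.

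\begin{lemma}[Error decomposition]
  \label{lem:decomposition}
  Suppose that, for every eigenvalue $u$ of $\Sigma$,
  \begin{equation}
    \label{eq:alpha}
    \frac{F_0(u)^2}{u}\leq\alpha_0\,,\qquad
    \frac{(1-u)F_m(u)^2}{u}\leq\alpha_m\quad(1\leq m<n)\,.
  \end{equation}
  Let $V=\Sigma-\Sigma^2$.
  Under Assumptions~\ref{ass:design} and~\ref{ass:model},
  \begin{equation}
    \label{eq:decomposition}
    \E[\risk(\wh\theta)]\leq\|(I-F_0(\Sigma))\theta^*\|_\Sigma^2
    +\sum_{m=1}^n\frac{\alpha_0\cdots\alpha_{m-1}}{\binom nm}\|(I-F_m(\Sigma))\theta^*\|_V^2
    +v\,\E[\eps^2\|X\|^2]\,,
  \end{equation}
  where $v=n^{-1}\sum_{m=0}^{n-1}\alpha_0\cdots\alpha_m/\binom{n-1}m$.
  Equality holds if $d=1$, $X\in\{0,1\}$ and the inequalities~\eqref{eq:alpha} are equalities.
\end{lemma}

\begin{proof}
  Let $A_i=X_iX_i^\top-\Sigma$, $W_m=F_m(\Sigma)\Sigma^{-1}$ and $z_m=(I-F_m(\Sigma))\theta^*$.
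  By~\eqref{eq:recursion},
  \begin{equation*}
    \theta^*-\theta_m=z_m-W_mA_{i_m}(\theta^*-\theta_{m+1})-\eps_{i_m}W_mX_{i_m}\,.
  \end{equation*}
  For a set $S\subset\{1,\dots,n\}$ of size $m$, let $H_S$ be the average of $W_0A_{j_0}\cdots W_{m-1}A_{j_{m-1}}$ over the orderings $(j_0,\dots,j_{m-1})$ of $S$, with $H_\emptyset=I$.
  Unrolling the recursion from $\theta^*-\theta_n=z_n$ and averaging gives
  \begin{equation}
    \label{eq:expansion}
    \theta^*-\wh\theta=\sum_S\frac{(-1)^{|S|}}{\binom n{|S|}}H_Sz_{|S|}
    -\sum_{j=1}^n\sum_{S\not\ni j}\frac{(-1)^{|S|}}{n\binom{n-1}{|S|}}\,\eps_jH_SW_{|S|}X_j\,.
  \end{equation}
  The summands are pairwise orthogonal for the scalar product $\E\langle\Sigma\,\cdot,\cdot\rangle$.
  Indeed, the errors $\eps_j$ are independent and centered given the covariates, which settles all pairs that do not carry the same noise factor.
  Any other pair involves two sets $S\neq S'$.
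  An observation $i$ in their symmetric difference then enters the scalar product only through $A_i$, and linearly, while $\E A_i=0$.

  It remains to bound each summand.
  By convexity, we may replace $H_S$ by a single ordered product.
  Assumption~\ref{ass:design} and~\eqref{eq:alpha} give
  \begin{equation*}
    \E[A_i^2]=\E[\|X\|^2XX^\top]-\Sigma^2\mleq V\,,\qquad
    W_0\Sigma W_0\mleq\alpha_0I\,,\qquad W_mVW_m\mleq\alpha_mI\quad(m\geq1)\,.
  \end{equation*}
  Integrating out $A_1,\dots,A_m$ in this order, we obtain for $m\geq1$ and any vector $z$ that
  \begin{equation*}
    \E\|W_0A_1\cdots W_{m-1}A_mz\|_\Sigma^2\leq\alpha_0\cdots\alpha_{m-1}\|z\|_V^2\,.
  \end{equation*}
  We apply this to $z=z_m$ and, conditionally on $(X_j,Y_j)$, to $z=\eps_jW_mX_j$.
  In the second case the result is at most $\alpha_0\cdots\alpha_m\eps_j^2\|X_j\|^2$, a bound which also holds for $m=0$.
  Counting the summands yields~\eqref{eq:decomposition}.
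  In the stated equality case, all factors commute and $\E[A_i^2]=V$, so every step is an equality.
\end{proof}

We call the one-dimensional design $\P(X=1)=1-\P(X=0)=u$ the \emph{Bernoulli design} of parameter $u$.
It consists of a single coupon.
We now choose the filters so that $\wh\theta$ coincides with ridge regression on one such design.

Let $p\in(0,1)$, $q=1-p$ and $\mu\geq0$.
Let $\Gamma\in(0,1]$ satisfy $\P(\Gamma>z)=(1-z)^\mu$ for $0\leq z<1$.
Given $\Gamma$, let $K$ be binomial with parameters $(n,p\Gamma)$.
Set
\begin{equation*}
  \pi_m=\P(K=m)\,,\qquad s_m=\P(K\geq m)\,,\qquad f_m=s_{m+1}/s_m\,.
\end{equation*}
For $0\leq m\leq n$ we have $\pi_m>0$, hence $f_m<1$.
The filters are
\begin{equation}
  \label{eq:filters}
  F_0(u)=\min\Big\{1,\ f_0\sqrt{\frac up}\Big\}\,,\qquad
  F_m(u)=\min\bigg\{1,\ f_m\sqrt{\frac{uq}{p(1-u)}}\bigg\}\quad(1\leq m<n)\,.
\end{equation}
They are the largest filters compatible with $\alpha_0=f_0^2/p$ and $\alpha_m=qf_m^2/p$ in~\eqref{eq:alpha}.
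From now on, $v$ is computed with these values, so it depends only on $(n,p,\mu)$.

\begin{lemma}
  \label{lem:comparison}
  For $u\in(0,1]$, write $x=\sqrt{u/p}$ and $y=\sqrt{(1-u)/q}$, and let
  \begin{equation*}
    Q(u)=(1-s_1x)_+^2+\sum_{m=1}^nc_m(s_my-s_{m+1}x)_+^2\,,\qquad c_m=\frac{q^n}{b_{n,m}(p)}\,.
  \end{equation*}
  Under Assumptions~\ref{ass:design} and~\ref{ass:model}, the estimator with filters~\eqref{eq:filters} satisfies
  \begin{equation}
    \label{eq:comparison}
    \E[\risk(\wh\theta)]\leq\langle\Sigma Q(\Sigma)\theta^*,\theta^*\rangle+v\,\E[\eps^2\|X\|^2]\,,
  \end{equation}
  with equality for Bernoulli designs whose parameter is close enough to $p$.
  For the Bernoulli design of parameter $p$, one has $\wh\theta=\sum_iX_iY_i/(N+\mu)$, where $N=\sum_iX_i$.
\end{lemma}

\begin{proof}
  Since $\alpha_0\cdots\alpha_{m-1}=s_m^2q^{m-1}/p^m$ and $1-u=qy^2$, inequality~\eqref{eq:comparison} is a rewriting of~\eqref{eq:decomposition}.
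  For $u$ near $p$, the truncations in~\eqref{eq:filters} are inactive, so the equality case of Lemma~\ref{lem:decomposition} applies.

  Consider the Bernoulli design of parameter $p$.
  By linearity and symmetry, $\wh\theta=w(N)\sum_iX_iY_i$ for some function $w$, which can be identified on noiseless data.
  If $|S|=m$, then $H_Sz_m=\theta^*\pi_mp^{-m}\prod_{i\in S}(X_i-p)$.
  Therefore~\eqref{eq:expansion} becomes
  \begin{equation*}
    \theta^*-\wh\theta
    =\theta^*\,\E_\Gamma\sum_S(-\Gamma)^{|S|}(1-p\Gamma)^{n-|S|}\prod_{i\in S}(X_i-p)
    =\theta^*\,\E_\Gamma\prod_{i=1}^n(1-\Gamma X_i)
    =\frac{\mu\,\theta^*}{\mu+N}\,.
  \end{equation*}
  Thus $w(N)=1/(N+\mu)$ for $N\geq1$.
\end{proof}

To relate this to~\eqref{eq:value}, let $\mathcal P_u$ denote the following problem.
The design is Bernoulli of parameter $u$, the parameter satisfies $(\theta^*)^2=B^2u^{r-1}$, and $\eps=\sigma u^{-1/2}X\xi$, with $\xi$ an independent standard Gaussian variable.
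Assumption~\ref{ass:model} holds.
The risk of a linear estimator is affine in $(\theta^*)^2$, so it is unchanged if $\theta^*$ is instead drawn from $\mathcal N(0,B^2u^{r-1})$.
The Bayes risk for this prior is $u$ times the expected posterior variance, namely $\Phi(u)$.
Hence
\begin{equation}
  \label{eq:bayes}
  \text{every linear estimator has expected excess risk at least $\Phi(u)$ in $\mathcal P_u$,}
\end{equation}
with equality for the posterior mean $\sum_iX_iY_i/(N+\tau u^{-r})$.

Accordingly, \emph{we let $p$ be a maximizer of $\Phi$, and $\mu=\tau p^{-r}$}.
A maximizer exists because $\Phi$ is continuous and vanishes at $0^+$.
The next lemma locates it, and shows in particular that $p<1$.

\begin{lemma}
  \label{lem:location}
  One has $np\leq r(\mu+1)$, and also $np\geq r\mu$ if $p\leq1/2$.
  Moreover, in the three cases of Assumption~\ref{ass:range} respectively:
  {\rm(a)} $p=r/(n+r)$;
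  {\rm(b)} $np\leq\mu+1\leq n/3$;
  {\rm(c)} $\mu\to\infty$ and $p\to0$ as $C_r\to\infty$, uniformly in $n$ and $\tau$.
\end{lemma}

\begin{proof}
  If $\sigma=0$, then $\mu=0$ and $p=r/(n+r)$, and the claims are immediate.
  Suppose that $\sigma>0$, so that $\Phi(u)=\sigma^2\E[(N_u+\tau u^{-r})^{-1}]$.
  Let $N'$ be binomial with parameters $(n-1,p)$, and let $G_0=(N'+\mu)^{-1}$ and $G_1=(N'+1+\mu)^{-1}$.
  Differentiation gives
  \begin{equation*}
    p\,\Phi'(p)/\sigma^2=r\mu\,\E[qG_0^2+pG_1^2]-np\,\E[G_0G_1]\,.
  \end{equation*}
  This is nonnegative, and it is zero if $p<1$.
  The first two claims follow, because $qG_0^2+pG_1^2\leq G_0^2\leq(1+1/\mu)G_0G_1$ always, and $qG_0^2+pG_1^2\geq G_0G_1$ if $p\leq1/2$.

  In case (b), suppose that $\mu>\mu_1:=n/3-1$.
  Either $p>1/2$ or $p\geq r\mu/n$, and in both cases $p\geq r\mu_1/n$.
  Using $r^r\geq e^{-1/e}$, we reach the contradiction
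  \begin{equation*}
    \tau=\mu p^r>e^{-1/e}\,\frac{\mu_1^2}{n}\geq e^{-1/e}\,\frac{n-6}9\geq\frac{n-6}{14}\,.
  \end{equation*}
  In case (c), $C_r\leq\tau n^r=\mu(np)^r\leq r^r(\mu+1)^{r+1}$, so $\mu\to\infty$.
  Once $\mu\geq1$, we have $np\leq2r\mu$, that is, $p^{r+1}\leq2r\tau/n\leq2r/C_r$.
\end{proof}

Under the source condition, the first term of~\eqref{eq:comparison} is at most $B^2\sup_uu^rQ(u)$.
The key fact is that the supremum is reached at the eigenvalue for which the estimator was tuned.

\begin{lemma}[Saddle point]
  \label{lem:saddle}
  Under Assumption~\ref{ass:range}, $u^rQ(u)\leq p^rQ(p)$ for every $u\in(0,1]$.
  In addition, $B^2p^rQ(p)+v\sigma^2=M_n$.
\end{lemma}

\begin{proof}
  \emph{Stationarity.}
  By Lemma~\ref{lem:comparison}, for $u$ near $p$ the expected excess risk of $\wh\theta$ in $\mathcal P_u$ equals $B^2u^rQ(u)+v\sigma^2$.
  By~\eqref{eq:bayes}, this is at least $\Phi(u)$, with equality at $u=p$, where $\wh\theta$ is the posterior mean.
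  This proves the second claim.
  It also shows that the two functions are tangent at $p$.
  As $\Phi'(p)=0$, the derivative of $u^rQ(u)$ vanishes at $p$.

  \emph{Reduction to a moment inequality.}
  Define
  \begin{equation*}
    \kappa_m=\frac{s_{m+1}}{\pi_m}\,,\qquad\ell_0=\kappa_0\,,\qquad\ell_m=\frac{\kappa_m+p}q\quad(1\leq m\leq n)\,,\qquad\nu_m=\frac{c_m\pi_m^2}{Q(p)}\,.
  \end{equation*}
  The weights $\nu_0,\dots,\nu_n$ sum to one; let $J$ be a random index with this law.
  Write $x=1+h$, with $h>-1$.
  The map $x\mapsto y=\sqrt{(1-px^2)/q}$ is concave, with tangent $1-ph/q$ at $x=1$.
  Hence $s_my-s_{m+1}x\leq\pi_m(1-\ell_mh)$ for $m\geq1$, while $1-s_1x=\pi_0(1-\ell_0h)$.
  It follows that
  \begin{equation*}
    \frac{u^rQ(u)}{p^rQ(p)}\leq(1+h)^{2r}\,\E(1-\ell_Jh)_+^2\,,
  \end{equation*}
  with equality to first order at $h=0$.
  Stationarity thus means that $\E\ell_J=r$, and it suffices to prove
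  \begin{equation}
    \label{eq:goal}
    \E(1-\ell_Jh)_+^2\leq(1+h)^{-2r}\qquad\text{for all }h>-1\,.
  \end{equation}

  We will use two facts.
  First, $\nu_m/b_{n,m}(p)$ is proportional to the square of
  \begin{equation*}
    \pi_m/b_{n,m}(p)=\E\big[\Gamma^m\{(1-p\Gamma)/q\}^{n-m}\big]\,,
  \end{equation*}
  which is nonincreasing in $m$.
  So $J$ is stochastically smaller than $N_p$.
  Second, letting $L=(\kappa_0+p)/(q\kappa_0)\geq1$, Lemma~\ref{lem:odds} in the appendix gives
  \begin{equation}
    \label{eq:slopes}
    \frac\mu{np}\leq\frac1{\kappa_0}\leq\frac{\mu+1}{np}\,,\qquad
    0\leq\frac1{\ell_m}-\frac1{L\kappa_0}\leq\frac m{Lnp}\quad(1\leq m\leq n)\,.
  \end{equation}
  In particular, $\ell_m\leq L\kappa_0$ for all $m\geq0$, and so $r\leq L\kappa_0$.

  \emph{The case $r\leq1$.}
  Let $a=r/(L\kappa_0)$ and $D_m=r/\ell_m-a\geq0$, so that $D_0=(r/\kappa_0)(1-1/L)$.
  We claim that
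  \begin{equation}
    \label{eq:root}
    \nu_0r\leq\kappa_0\qquad\text{and}\qquad D_0\leq1\,.
  \end{equation}
  In case (a), this holds because $\kappa_0=(1+r/n)^n-1\geq r$.
  In case (b), Lemma~\ref{lem:location} and~\eqref{eq:slopes} give $p\leq1/3$ and $\kappa_0\geq3p$, hence $L\leq2$.
  Then $D_0\leq L-1\leq1$.
  Also $r=\E\ell_J\leq\kappa_0(2-\nu_0)$, and $\nu_0(2-\nu_0)\leq1$.
  This proves~\eqref{eq:root}.

  Combining~\eqref{eq:slopes} and~\eqref{eq:root} with $\E J\leq np$ and $\E J^2\leq(np)^2+np$, we get
  \begin{equation*}
    \E D_J\leq1-\frac1L+\frac rL\leq1\,,\qquad
    \E D_J^2\leq1-\frac1L+\frac{r^2}{L^2}+\frac{r^2}{L^2np}\leq3\,.
  \end{equation*}
  The last step uses $(r/L)^2\leq\min(1,\kappa_0)\leq2\kappa_0/(1+\kappa_0)=2s_1\leq2np$.
  Lemma~\ref{lem:moment} in the appendix, applied to $Z=\ell_J/r$ and $t=rh$, now yields $\E(1-\ell_Jh)_+^2\leq(1+rh)^{-2}$.
  This implies~\eqref{eq:goal}, since $(1+h)^r\leq1+rh$.

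  \emph{The case $r>1$.}
  By Lemma~\ref{lem:location}, we may assume that $\mu\geq1$ and $p\leq1/2$, so that $np\geq r\mu\geq1$.
  Then~\eqref{eq:slopes} gives $1/\ell_J\leq2+J/(np)$.
  Comparing $J$ with $N_p$, we see that $\E\ell_J^{-2r-1}$ is bounded by a constant depending only on $r$.
  For $h>0$, the left-hand side of~\eqref{eq:goal} is at most $\P(\ell_J<1/h)$.
  By Markov's inequality, \eqref{eq:goal} therefore holds for $h\geq h_r$, where $h_r$ depends only on $r$.

  Next, $\ell_J\leq L\kappa_0\leq(r+r/\mu+p)/q=:r+\delta$, so that $\var(\ell_J)\leq r\delta$.
  The derivative of $z\mapsto(1-zh)_+^2$ is $2h^2$-Lipschitz, hence
  \begin{equation*}
    \E(1-\ell_Jh)_+^2\leq(1-rh)_+^2+r\delta h^2\,.
  \end{equation*}
  The function $h\mapsto h^{-2}\{(1+h)^{-2r}-(1-rh)_+^2\}$ is positive by strict convexity of $(1+h)^{-r}$.
  It tends to $r^2+r$ at $0$ and to infinity at $-1$, so it has a positive minimum on $(-1,h_r]$.
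  By Lemma~\ref{lem:location}, $r\delta$ is below this minimum when $C_r$ is large enough.
\end{proof}

We can now state and prove the main result.
Below, the suprema are over all dimensions $d$ and all designs satisfying Assumption~\ref{ass:design}.

\begin{theorem}
  \label{thm:main}
  Under Assumptions~\ref{ass:design}, \ref{ass:model} and~\ref{ass:range}, the estimator defined by~\eqref{eq:recursion} and~\eqref{eq:filters} satisfies
  \begin{equation}
    \label{eq:main}
    \E[\risk(\wh\theta)]\leq M_n=\max_{0<u\leq1}\E\bigg[\Big(\frac{1}{B^2R^{2r}u^r}+\frac{N_u}{\sigma^2}\Big)^{-1}\bigg]\,.
  \end{equation}
  Under Assumption~\ref{ass:range}, this bound is optimal in the following senses.
  \begin{itemize}
  \item[\rm(i)] One has $\sup_{P_X}\M^{\rm lin}(P_X)=M_n$.
  \item[\rm(ii)] If $\sigma=0$ and $r\leq1$, then for every $n\geq1$,
    \begin{equation*}
      \sup_{P_X}\M(P_X)=M_n=B^2R^{2r}\,\frac{r^rn^n}{(n+r)^{n+r}}\,.
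    \end{equation*}
  \item[\rm(iii)] If $r$ is fixed, $n\to\infty$ and $\tau/n\to0$, then $\sup_{P_X}\M(P_X)/M_n\to1$.
    This remains true if the noise is required to be $\mathcal N(0,\sigma^2)$ and independent of $X$.
  \end{itemize}
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lem:comparison} and~\ref{lem:saddle},
  \begin{equation}
    \label{eq:affine}
    \E[\risk(\wh\theta)]\leq p^rQ(p)\,\|\Sigma^{(1-r)/2}\theta^*\|^2+v\,\E[\eps^2]\leq M_n\,.
  \end{equation}
  Together with~\eqref{eq:bayes} at $u=p$, this gives (i).
  If $\sigma=0$, the two signs of $\theta^*$ in $\mathcal P_p$ produce the same data on the event $N=0$.
  Any estimator thus has risk at least $p(\theta^*)^2q^n=M_n$ for one of them, which gives (ii).

  For (iii), we may assume that $\sigma>0$.
  Lemma~\ref{lem:location} gives $p\leq\max\{2r/n,(2r\tau/n)^{1/(r+1)}\}$, so $p\to0$.
  Let $d=\lfloor1/p\rfloor$.
  Let $X$ equal each basis vector of $\R^d$ with probability $p$, and $0$ otherwise, and let the noise be $\mathcal N(0,\sigma^2)$.
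  With $\omega=B^2p^r$, the parameter set is the ball $\{p\|\theta^*\|^2\leq\omega\}$.
  Fix $\eta\in(0,1)$.
  Under the prior $\mathcal N(0,(1-\eta)\omega I)$, the Bayes risk is at least $(1-\eta)dp\,M_n$.
  By projection, it suffices to consider estimators with values in the ball, and their loss is at most $4p\|\theta^*\|^2$ when $\theta^*$ lies outside it.
  Hence, with $U\sim\chi^2_d/d$,
  \begin{equation*}
    \M(P_X)\geq(1-\eta)dp\,M_n-4\omega\,\E\big[U\,\mathbf 1\{U>1/(1-\eta)\}\big]\,.
  \end{equation*}
  Here $dp\to1$ and the last expectation tends to $0$.
  Moreover, since $\E\Gamma=1/(\mu+1)$, Jensen's inequality and Lemma~\ref{lem:location} give $M_n/\omega=\E(1-p\Gamma)^n\geq(1-r/n)^n$ for $n>r$.
  This is bounded away from $0$, and we conclude by letting $\eta\to0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph*{Comments on the bound~\eqref{eq:main}.}
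Take $r=1$.
For fixed $\sigma>0$, Lemma~\ref{lem:location} shows that $np$ and $\mu$ differ by at most $1$ for large $n$, while their product is $n\tau$.
Expanding $\E[(N_p+\mu)^{-1}]$ around the mean of $N_p$ gives
\begin{equation*}
  M_n=\frac{\sigma BR}{2\sqrt n}+\frac{B^2R^2}{8n}+o\Big(\frac1n\Big)\,.
\end{equation*}
The first term is what one obtains by replacing $N_u$ with $nu$ in~\eqref{eq:value}, so the second is the price of a random design for linear estimators.
At the other extreme, $M_n\sim B^2R^2/(en)$ when $\sigma=0$.
Formula~\eqref{eq:value} describes the whole transition, which takes place at $\sigma^2\asymp B^2R^2/n$.
There, the relevant ridge parameters are of order $R^2/n$, and the sample covariance matrix need not be close to $\Sigma$ at that scale.

Exactness is not confined to linear estimators if the source condition is imposed in mean square.
Indeed, the middle term of~\eqref{eq:affine} can be integrated against a prior.
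So $M_n$ is the largest Bayes risk over all bounded designs and all priors with $\E\|\Sigma^{(1-r)/2}\theta^*\|^2\leq B^2$.
If one requires $\var(Y|X)\leq\sigma^2$ as in~\cite{mr}, the design used for (iii) shows that statement (i) holds within a factor $p\lfloor1/p\rfloor\geq1-p$.

For isotropic designs, the comparison holds parameter by parameter and does not need Assumption~\ref{ass:range}.
Suppose that $\|X\|\leq1$, $\Sigma=pI_d$ for some $p<1$, and $\var(Y|X)\leq\sigma^2$.
For any $\mu\geq0$, the equality case of Lemma~\ref{lem:comparison} identifies $Q(p)$ and $v$, and gives
\begin{equation*}
  \E[\risk(\wh\theta)]\leq p\|\theta^*\|^2\,\E\frac{\mu^2}{(N_p+\mu)^2}+\sigma^2dp\,\E\frac{N_p}{(N_p+\mu)^2}\,.
\end{equation*}
The right-hand side is precisely the risk of ridge regression under the coupon collector's design with the same covariance.

\paragraph*{Ridge regression is not minimax.}
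On the least favorable design, $\wh\theta$ equals the ridge estimator
$\wh\theta_\lambda=(\sum_iX_iX_i^\top+n\lambda I)^{-1}\sum_iY_iX_i$ with $\lambda=\mu/n$.
For $\sigma=0$, this is the minimum-norm interpolant $\wh\theta_0=\lim_{\lambda\to0}\wh\theta_\lambda$.
Elsewhere, these estimators do worse.
In fact, the logarithm that~\cite{mr} removes for $\lambda\gtrsim R^2/n$ is really present at $\lambda=0$.

\begin{proposition}
  \label{prop:ridge}
  Let $r=R=B=1$ and $\sigma=0$.
  There is an absolute constant $c>0$ such that, for all large $n$, the supremum of $\E[\risk(\wh\theta_\lambda)]$ under Assumptions~\ref{ass:design} and~\ref{ass:model} is at least $(1+c)M_n$ for every $\lambda\geq0$, and at least $cM_n\log n$ for $\lambda=0$.
\end{proposition}

\begin{proof}
  Write $\mu=n\lambda$, and suppose that $k\geq1$ is an integer with $k\leq\sqrt n$ and $\mu(k+1)\leq1$.
  Define $u$ by $(1-u)^n=1/(2k)$.
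  For large $n$, we have $u\geq\log(2k)/(2n)$ and $ku\leq1/2$.
  Given orthonormal vectors $e_0,\dots,e_k$, let $\theta^*=e_0$.
  Let $X$ equal each of $e_1,\dots,e_k$ with probability $u$, equal $(e_0+\dots+e_k)/\sqrt{k+1}$ with probability $1/2$, and vanish otherwise.
  Denote the corresponding counts in the sample by $n_1,\dots,n_k$ and $n_0$.
  If $n_0\geq1$, solving the normal equations gives, for $1\leq j\leq k$,
  \begin{equation*}
    \langle\wh\theta_\lambda,e_j\rangle=\frac{g_j}{1+\sum_{i=1}^kg_i+\mu(k+1)/n_0}\,,\qquad g_j=\frac\mu{\mu+n_j}\,.
  \end{equation*}
  This extends to $\mu=0$ by continuity.
  If exactly one of $n_1,\dots,n_k$ is zero, the denominator is at most $4$, so that $\risk(\wh\theta_\lambda)\geq u/16$.
  By Bonferroni's inequality, this happens together with $n_0\geq1$ with probability at least $k(1-u)^n-k^2(1-2u)^n-2^{-n}\geq1/8$.
  Thus $\E[\risk(\wh\theta_\lambda)]\geq\log(2k)/(256n)$.

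  Taking $k=\lfloor\sqrt n\rfloor$ proves the claim for $\lambda=0$.
  Now fix $k$ with $\log(2k)\geq256$.
  If $\mu(k+1)\leq1$, the risk above is at least $1/n$.
  Otherwise, use the Bernoulli design of parameter $1/n$ with $\theta^*=1$.
  The events $N=0$ and $N=1$ then contribute at least $\{1+(k+2)^{-2}-o(1)\}/(en)$.
\end{proof}

\paragraph*{Unknown covariance.}
For $r=1$, unlabeled data can stand in for $\Sigma$, in an amount that does not depend on the dimension.
The argument is by exchangeability, and does not require an accurate estimate of $\Sigma$.
It involves only the span of finitely many points, so it also applies in reproducing kernel Hilbert spaces.

\begin{proposition}
  \label{prop:unlabeled}
  Let $r=1$, let Assumptions~\ref{ass:design}--\ref{ass:range} hold, and suppose that $k$ further independent copies of $X$ are observed.
  Set $T=n+k+1$.
  There is a predictor $\wh f$ that does not depend on $P_X$ and satisfies, for a new point $X$,
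  \begin{equation*}
    \E\big[(\wh f(X)-\langle\theta^*,X\rangle)^2\big]\leq\Big(1-\frac{n(n+1)}{2T}\Big)^{-1}M_n\qquad\text{if }2T>n(n+1)\,.
  \end{equation*}
  If $\sigma=0$, a randomized predictor achieves $\{1+n/(k+1)\}M_n$ for every $k\geq0$.
\end{proposition}

\begin{proof}
  To predict at $X$, pool it with the $n+k$ observed covariates, and compute $\wh\theta$ with the covariance matrix of the pool in place of $\Sigma$.
  Enumerate the pool in a uniformly random order and condition on it.
  Consider $n+1$ independent uniform draws of an index in the pool, the first $n$ with fresh labels.
  Bound~\eqref{eq:affine} controls the squared error at the last draw, with $\E[\eps^2]$ replaced by the average of $\var(Y|X)$ over the pool.
  The expectation of this bound is at most $M_n$.
  The draws are distinct with probability at least $1-n(n+1)/(2T)$, and conditioning on this event recovers the actual experiment.
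  This proves the first claim.

  If $\sigma=0$, repeated draws need no fresh label.
  Complete the first $n$ draws at random to a set of $n$ distinct indices.
  This set is uniformly distributed, as is the set of labeled indices.
  The learner can therefore simulate the draws from their conditional law given the latter set.
  The test point is uniform among the other $k+1$ indices, so its expected squared error is at most $T/(k+1)$ times the average over the pool.
\end{proof}

\paragraph*{Additional comments and references.}
For bounded designs, earlier finite-sample results determine the risk up to constant or logarithmic factors; see~\cite{caponnetto,mr}, and~\cite{shamir} for the misspecified case.
When $r=1$ and $\sigma=0$, the online bound of~\cite{clw} yields $B^2R^2/(n+1)$ without knowledge of $\Sigma$.
Sharp constants are classical for particular designs, starting from Pinsker's theorem~\cite{pinsker}; see~\cite{efromovich} for univariate random designs and~\cite{dicker} for Gaussian ones.
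For a given arbitrary design, the minimax risk is expressed exactly in~\cite{mourtada} when $\theta^*$ is unconstrained, and up to a constant in~\cite{pwx} under elliptical constraints.
Both expressions involve the expected inverse of a random matrix.
To our knowledge, the least favorable bounded design had not been identified.
The reduction of a linear minimax risk to a hardest subproblem goes back, for fixed designs, to~\cite{dlm}, and the truncation of a Gaussian prior in Theorem~\ref{thm:main}(iii) is Pinsker's argument.

The estimator also has antecedents.
Its leading term is a damped form of the projection estimator for known covariance~\cite{tsybakov,mvz}.
The chains of centered matrices in~\eqref{eq:expansion} have the same form as the higher-order influence functions of~\cite{robins}, and their orthogonality is that of Hoeffding's decomposition~\cite{hoeffding}.
Related expansions are used for stochastic gradient descent in~\cite{bach}.
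What is specific to the present setting is the choice~\eqref{eq:filters}, which reproduces ridge regression on the least favorable design while making every other eigenvalue easier.

Three questions remain open.
First, we do not know the exact value when neither $\Sigma$ nor unlabeled data are available.
For $r=1$ and $\sigma=0$, it lies between $B^2R^2n^n/(n+1)^{n+1}$ and $B^2R^2/(n+1)$.
Second, our proof does not cover the parameters excluded by Assumption~\ref{ass:range}, notably $r>1$ without noise.
Third, the average over orderings is not an efficient algorithm, and we do not know whether $M_n$ can be attained in polynomial time.

\appendix
\section{Two scalar inequalities}
\label{sec:appendix}

We prove here the two facts used in Lemma~\ref{lem:saddle}.
The first concerns the odds $\kappa_m=s_{m+1}/\pi_m$, and is equivalent to~\eqref{eq:slopes}.

\begin{lemma}
  \label{lem:odds}
  For all $p\in(0,1)$, $\mu\geq0$ and $0\leq m\leq n$,
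  \begin{equation*}
    \mu\leq\frac{np}{\kappa_0}\leq\mu+1\,,\qquad
    1\leq\frac{\kappa_0+p}{\kappa_m+p}\leq1+\frac{m\kappa_0}{np}\,.
  \end{equation*}
\end{lemma}

\begin{proof}
  By continuity, we may assume that $\mu>0$.
  The case $m=n$ of the second claim is immediate since $\kappa_n=0$, so let $m<n$.
  The derivative of $z\mapsto\P(N_{pz}>m)$ is $np\,b_{n-1,m}(pz)$, hence
  \begin{equation}
    \label{eq:tail}
    s_{m+1}=np\int_0^1(1-z)^\mu b_{n-1,m}(pz)\,dz
    =\frac{np}\mu\,\E\big[(1-\Gamma)b_{n-1,m}(p\Gamma)\big]\,.
  \end{equation}
  We use the identities
  \begin{equation*}
    n(1-u)b_{n-1,m}(u)=(n-m)b_{n,m}(u)\,,\qquad nu\,b_{n-1,m}(u)=(m+1)b_{n,m+1}(u)\,.
  \end{equation*}
  By the first one, $\mu\kappa_m=p(n-m)\,\E[(1-\Gamma)/(1-p\Gamma)\,|\,K=m]$.
  The ratio in the expectation decreases in $\Gamma$, and the law of $\Gamma$ given $K=m$ increases with $m$ in the likelihood ratio order.
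  Thus $\kappa_m\leq\kappa_0$.

  Next, insert $p(1-\Gamma)=p(1-p\Gamma)-q\,p\Gamma$ in~\eqref{eq:tail}.
  This gives $\mu s_{m+1}=p(n-m)\pi_m-q(m+1)\pi_{m+1}$, that is,
  \begin{equation*}
    \beta_m:=\frac{p(n-m)}{\kappa_m}=\mu+q(m+1)(1-f_{m+1})\,.
  \end{equation*}
  For $m=0$, we obtain the first claim.
  By~\eqref{eq:tail} again, $(m+1)f_{m+1}=(n-1-m)\rho_m$, where $\rho_m$ is the mean of $pz/(1-pz)$ under the density on $[0,1]$ proportional to $(1-z)^\mu b_{n-1,m}(pz)$.
  The likelihood ratio order gives $\rho_0\leq\rho_m\leq p/q$.
  Therefore
  \begin{equation*}
    \beta_m-\beta_0=q\{m-(n-1-m)\rho_m+(n-1)\rho_0\}\leq qm(1+\rho_0)\leq m\,.
  \end{equation*}
  We conclude that
  \begin{equation*}
    \frac p{\kappa_m+p}=\frac{\beta_m}{\beta_m+n-m}\leq\frac{\beta_0+m}{\beta_0+n}
    =\frac p{\kappa_0+p}\Big(1+\frac{m\kappa_0}{np}\Big)\,.\qedhere
  \end{equation*}
\end{proof}

The second fact is a moment inequality.

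\begin{lemma}
  \label{lem:moment}
  Let $Z>0$ be a random variable with $\E Z=1$, and let $a>0$.
  Suppose that $D=1/Z-a$ satisfies $D\geq0$, $\E D\leq1$ and $\E D^2\leq4$.
  Then
  \begin{equation*}
    (1+t)^2\,\E(1-tZ)_+^2\leq1\qquad\text{for every }t>-1\,.
  \end{equation*}
\end{lemma}

\begin{proof}
  Note that $\E[DZ]=1-a$, so $a\leq1$.
  We distinguish three ranges of $t$.

  \emph{The range $-1<t\leq a$.}
  By Cauchy--Schwarz, $(1-a)^2\leq\E[D]\,\E[DZ^2]\leq1-a\,\E Z^2$.
  Hence $\E Z^2\leq2-a\leq2-t$, and
  \begin{equation*}
    (1+t)^2\,\E(1-tZ)^2\leq(1+t)^2\{1-2t+(2-t)t^2\}=(1-t^2)(1+t^3)\leq1\,.
  \end{equation*}

  \emph{The range $t\geq3$.}
  On the event $tZ<1$, we have $1/Z>3$, so $D\geq2/(3Z)$.
  On this event,
  \begin{equation*}
    (1+t)(1-tZ)\leq\frac43\,t(1-tZ)\leq\frac1{3Z}\leq\frac D2\,,
  \end{equation*}
  and the claim follows from $\E D^2\leq4$.

  \emph{The range $a<t<3$.}
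  Let $\varphi(z)=z(1-tz)^2/(1-az)$ on $[0,1/t]$, and $\varphi(z)=0$ for $z>1/t$.
  Then $(1-tZ)_+^2=D\varphi(Z)$.
  On $[0,1/t]$, the function $\varphi$ is a quadratic polynomial plus a positive multiple of $1/(1-az)$, so $\varphi'$ is convex there.
  Moreover, $\varphi'$ vanishes at $1/t$ and at a maximizer $z_0\in(0,1/t)$ of $\varphi$.
  It is therefore nonnegative and nonincreasing on $[0,z_0]$.
  This shows that $\psi(z)=\varphi(\min(z,z_0))$ is a concave majorant of $\varphi$, with $\psi(0)=0$.

  Apply Jensen's inequality to the measure with density $D$, completed to a probability by a mass at $Z=0$.
  With $z=\min(1-a,z_0)$, so that $a\leq1-z$, we obtain
  \begin{equation*}
    \E(1-tZ)_+^2\leq\psi(1-a)=\varphi(z)\leq\frac{z(1-tz)^2}{1-z+z^2}\,.
  \end{equation*}
  It remains to check that $\Lambda:=z(1+t)^2(1-tz)^2$ is at most $1-z+z^2$.
  The parabola $t\mapsto(1+t)(1-tz)$ peaks at $t=(1-z)/(2z)$, with value $(1+z)^2/(4z)$.
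  If $z\geq1/7$, then $w=z+1/z$ lies in $[2,10]$, and
  \begin{equation*}
    \Lambda\leq z(w+2)^2/16\leq z(w-1)=1-z+z^2\,.
  \end{equation*}
  If $z<1/7$, the parabola increases up to $t=3$, so $\Lambda\leq16z(1-3z)^2\leq64/81<1-z$.
\end{proof}

\end{document}
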